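\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\SU}{\mathcal S_{\rm ULD}}
\newcommand{\SH}{\mathcal S_{\rm HFHR}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp $3/2$ Law for Nesterov Acceleration\\ Over Underdamped Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution (HFHR) dynamics was introduced by Li, Zha and Tao as a sampling
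counterpart of Nesterov's method, just as underdamped Langevin dynamics (ULD) is a counterpart
of the heavy ball. This work determines how much HFHR can gain over ULD. Relaxation times are
counted in stable discretization steps, so that rescaling time earns nothing. For every smooth
potential, convex or not, and in every dimension, we prove that if HFHR relaxes in $S$ steps,
then ULD with a suitable friction relaxes in $O(S^{3/2})$ steps. The exponent $3/2$ is sharp.
On a funnel with $n$ latent variables, HFHR needs $\Theta(n)$ steps, whereas ULD with any
friction and Hamiltonian Monte Carlo with any integration time need $\Omega(n^{3/2})$. More
generally, HFHR keeps its square-root acceleration when only a marginal of the target is
log-concave, at an additive price for the latent variables. The gap survives discretization.
Nesterov's iteration with suitable Gaussian noise samples the funnel to a fixed accuracy with
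$O(n)$ gradient evaluations. On a planar bimodal target, it is separated from every stable
tuning of its heavy-ball counterpart by the same power $3/2$, up to logarithms.
\end{abstract}

\section{Introduction}

Momentum methods in optimization come in two classical forms, Polyak's heavy ball \cite{Polyak}
and Nesterov's accelerated gradient (NAG) \cite{Nesterov}. They share a continuous time limit,
but only NAG accelerates on all smooth strongly convex functions \cite{GTD}. The difference
appears in high-resolution ODEs \cite{Shi}, where NAG has an extra friction proportional to the
Hessian. A change of variables implements this friction with gradients alone \cite{AABR}.

In sampling, the noisy version of gradient flow is overdamped Langevin dynamics (OLD), and that
of the heavy ball is underdamped Langevin dynamics (ULD). Li, Zha and Tao \cite{LZT} supplied the
noisy version of NAG, which they named Hessian-free high-resolution (HFHR) dynamics. Their
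central question was whether it is faster than ULD in a way that rescaling time cannot explain.
For log-strongly-concave targets they improved an iteration bound by a factor of about two, and
they observed gains on non-convex problems in experiments.

The value of momentum itself is by now well understood for log-concave targets
\cite{CLW,ELlifts,Lu,CCLZ}. The value of the high-resolution term is not. Later analyses of HFHR
\cite{CDOP,WWZ,ELrelax,LWWZ} leave open whether it ever beats optimally tuned ULD by more than a
constant factor once the step size is accounted for, and they place no general limit on the gain.

We settle both points for relaxation times. Let $\SU$ and $\SH$ be the relaxation times of the
two dynamics, each optimally tuned and measured in stable steps. Then, for every smooth potential,
\[
  \SH\ \le\ \SU\ \le\ C\,\SH^{3/2},
\]
with an absolute constant $C$ (Thm.~\ref{thm:law}). On a version of Neal's funnel, the costs of
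OLD, ULD and HFHR are of orders $n^2$, $n^{3/2}$ and $n$ (Thm.~\ref{thm:funnel}), so the exponent
cannot be lowered.

The reason for the gap is that friction in ULD has two tasks. It must be weak to let wide
directions be crossed ballistically, and strong to let narrow directions exchange energy with the
noise. Without log-concavity these tasks can conflict. HFHR applies friction roughly
$\gamma+\alpha\Lambda$ to a direction of curvature $\Lambda$, and can do both.
Thm.~\ref{thm:latent} makes this precise for a class of latent variable models.

The article is organized as follows. After the background and notation, we construct a
discretization of HFHR that is exactly NAG plus Gaussian noise. We then state the results, first
for the dynamics and then for this algorithm (Thms.~\ref{thm:algfunnel} and \ref{thm:plane}).
All proofs are in the appendices.

\section{Background: Langevin and HFHR Dynamics}

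Let $\mu\propto e^{-f}$ on $\R^d$ and $\pi=\mu\otimes\mathcal N(0,I_d)$. For
$\alpha,\gamma\ge0$, HFHR$(\alpha,\gamma)$ is the diffusion
\begin{equation}\label{eq:hfhr}
 dq_t=(p_t-\alpha\nabla f(q_t))\,dt+\sqrt{2\alpha}\,dW_t,\qquad
 dp_t=(-\gamma p_t-\nabla f(q_t))\,dt+\sqrt{2\gamma}\,dW_t',
\end{equation}
where $W,W'$ are independent Brownian motions. It preserves $\pi$, and $\alpha=0$ gives ULD.

OLD relaxes at the rate $\lambda$, the spectral gap of $\mu$. For convex $f$, ULD attains a rate
of order $\sqrt\lambda$ \cite{CLW}, and no second-order lift of OLD does better \cite{ELlifts}.
For HFHR with non-convex $f$, \cite{CDOP} proves entropy decay under a log-Sobolev inequality,
and \cite{WWZ} improves a contraction bound for ULD by a term linear in a small $\alpha$.
Relaxation times are bounded in \cite{ELrelax,LWWZ}. When $\nabla^2f\succeq-\Lambda_-I$, the rate
obtained in \cite{LWWZ} is of order
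\begin{equation}\label{eq:known}
 \min\Big\{\gamma,\ \alpha\lambda+\frac{\lambda\gamma}{(\sqrt\lambda+\sqrt{\Lambda_-}+\gamma)^2}\Big\}.
\end{equation}
This is at most the sum of a rescaled OLD rate and the ULD bound. Per step, it is therefore no
better than the better of the two.

In discrete time, samplers of heavy-ball type do not accelerate uniformly over strongly convex
potentials and distant starting points \cite{BouRabee,Sharma}. That obstruction comes from the
deterministic cycles of \cite{GTD}. Sharma \cite{Sharma} also constructs a noisy NAG and proves
accelerated mixing for Gaussian targets, where the heavy ball accelerates too.

The obstruction studied here is already present in the exact dynamics, and its ingredients are
classical. Slow energy exchange limits barrier crossing at low friction \cite{Kramers}. It is also
the usual explanation for the difficulty that Hamiltonian Monte Carlo (HMC) has with hierarchical
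models \cite{BG}, of which the funnel \cite{Neal} is the standard example.

\section{Notations and Conditions}

We write $\lesssim,\gtrsim,\asymp$ for comparisons up to absolute constants, $W_2$ for the
2-Wasserstein distance, and TV for total variation.

\begin{assumption}[Smoothness and Poincar\'e inequality]\label{asp}
The potential $f$ is $C^\infty$, its derivatives of order at least two are bounded, and
$-LI\preceq\nabla^2f\preceq LI$. The spectral gap
$\lambda=\inf_u\E_\mu|\nabla u|^2/\Var_\mu u$ is positive.
\end{assumption}

No estimate depends on derivatives of order three or more. The condition number is
$\kappa=L/\lambda$. Integration by parts gives
$1=\E_\mu[(q_1-\E_\mu q_1)\partial_1f]\le(L\Var_\mu q_1)^{1/2}$. Thus the spectral gap of $\mu$,
and of each of its marginals, is at most $L$.

Let $P_t$ be the semigroup of \eqref{eq:hfhr} on the mean-zero space $L_0^2(\pi)$, and let
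\[
 \trel(\alpha,\gamma)=\inf\{t:\|P_t\|\le1/e\}.
\]
Relaxation times alone cannot be compared, because $\trel\to0$ as $\alpha,\gamma\to\infty$. We
divide by the order of the stability limit of the usual splitting schemes, which treat the force
explicitly and the friction exactly:
\[
 h_*(\alpha,\gamma)=\Big(\alpha L+\frac{L}{\gamma+\sqrt L}\Big)^{-1},\qquad
 \cS(\alpha,\gamma)=\frac{\trel(\alpha,\gamma)}{h_*(\alpha,\gamma)}.
\]
For ULD this allows steps of order $1/\sqrt L$ at low friction and $\gamma/L$ at high friction. Set
\[
 \SU=\inf_{\gamma\ge0}\cS(0,\gamma),\qquad \SH=\inf_{\alpha,\gamma\ge0}\cS(\alpha,\gamma).
\]
The corresponding number for OLD, with step $1/L$, is $\kappa$. These numbers account for
stability but not for discretization bias. The results of Sec.~\ref{sec:discrete} account for both.

\section{The Construction of a Noisy Nesterov Algorithm}

Given $h>0$, $s\ge0$ and $c\in[0,1]$, and independent standard Gaussian vectors $\xi_k,\zeta_k$,
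consider
\begin{equation}\label{eq:alg}
\begin{aligned}
 \tilde p_k&=p_k-h\nabla f(q_k),\qquad p_{k+1}=c\,\tilde p_k+\sqrt{1-c^2}\,\zeta_{k+1},\\
 q_{k+1}&=q_k+\tfrac h2(\tilde p_k+p_{k+1})-s\nabla f(q_k)+\sqrt{s/2}\,(\xi_k+\xi_{k+1}).
\end{aligned}
\end{equation}
With $s=\alpha h$ and $c=e^{-\gamma h}$, this discretizes \eqref{eq:hfhr} using one gradient per
step. Using each $\xi_k$ twice is the device of Leimkuhler and Matthews \cite{LM}. For $s=0$ the
scheme is their BAOAB discretization of ULD, a noisy heavy ball.

We call $h^2=2cs/(1+c)$ the \emph{Nesterov tuning}. Eliminating $p$ then gives, for $k\ge1$,
\begin{equation}\label{eq:nag}
\begin{aligned}
 q_{k+1}&=(1+c)\big(q_k-s\nabla f(q_k)\big)-c\big(q_{k-1}-s\nabla f(q_{k-1})\big)+\epsilon_{k+1},\\
 \epsilon_{k+1}&=\tfrac h2\sqrt{1-c^2}\,(\zeta_k+\zeta_{k+1})
   +\sqrt{s/2}\,\big(\xi_{k+1}+(1-c)\xi_k-c\,\xi_{k-1}\big)\sim\mathcal N(0,sI).
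\end{aligned}
\end{equation}
This is NAG with learning rate $s$ and momentum $c$, plus correlated noise. The sampler of
\cite{Sharma} has the same form with a different noise. The present choice has no stationary
position bias on Gaussian targets (Lemma~\ref{lem:gauss}). This matters on the funnel, where a
bias in the latent variances would be multiplied by their number.

\section{Theoretical Analysis of the HFHR Dynamics and Algorithm}

\subsection{HFHR Dynamics in Continuous Time}

The main result compares the dynamics on each individual target.

\begin{theorem}[The $3/2$ law]\label{thm:law}
Under Assumption~\ref{asp},
\[
 \sqrt\kappa\ \lesssim\ \SH\ \le\ \SU\ \lesssim\ \min\big\{\SH^{3/2},\ \kappa\big\}.
\]
\end{theorem}

\begin{remark}
The substance is $\SU\lesssim\SH^{3/2}$. Neither quantity can be computed for a general $f$. The
proof instead turns a slowly relaxing observable of ULD into one of HFHR. For convex $f$ the
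bound $\SU\lesssim\sqrt\kappa$ of \cite{CLW} gives $\SU\asymp\SH$. Thus, in this measure of cost,
the gain in the setting of \cite{LZT} is at most a constant factor.
\end{remark}

We next identify non-log-concave targets on which HFHR is fast. Split $\R^d$ orthogonally and
write $q=(y,x)$. The dynamics does not need to know the splitting.

\begin{theorem}[A log-concave marginal suffices]\label{thm:latent}
Under Assumption~\ref{asp}, suppose that
\begin{enumerate}
\item[(i)] the law of $y$ is $\nu\propto e^{-U}$, with $U$ smooth and convex, and has spectral gap $m$;
\item[(ii)] every conditional law of $x$ given $y$ has spectral gap at least $\rho>0$;
\item[(iii)] $\Cov_\mu(\nabla_yf\mid y)\preceq J\,\nabla^2U(y)$ for all $y$.
\end{enumerate}
Then, for $\alpha=1/\sqrt L$ and $\gamma=\sqrt m$,
\[
 \cS(\alpha,\gamma)\ \lesssim\ \sqrt{\frac Lm}+(1+J)\frac L\rho .
\]
\end{theorem}

\begin{remark}
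The first term is the accelerated cost of the marginal, as if $x$ had been integrated out. The
conditional laws may be multimodal. The matrix in (iii) is their Fisher information with respect
to $y$. The coefficient $\alpha=1/\sqrt L$ has the order that NAG itself prescribes at learning
rate $1/L$.
\end{remark}

ULD obeys no such bound. Consider the funnel
\[
 y\sim\mathcal N(0,1),\qquad x\mid y\sim\mathcal N\big(0,\tau^{-2}b(y)^{-1}I_n\big),\qquad
 b(y)=e^{-\delta\tanh y}.
\]
To make the Hessian bounded, we modify it on a set of exponentially small probability. Let
$\theta$ be smooth, with $\theta(t)=t$ for $t\le K$, constant for $t\ge2K$, $0\le\theta'\le1$ and
$|\theta''|\le2/K$. Define
\begin{equation}\label{eq:funnel}
 f(y,x)=\frac{y^2}2+V(y,\tau x)+\log Z(y),\qquad
 V(y,z)=\frac{|z|^2}2+(b(y)-1)\,n\,\theta\Big(\frac{|z|^2}{2n}\Big),
\end{equation}
where $Z(y)=\int e^{-V(y,z)}dz$. Here $\delta>0$ is a small absolute constant and $K$ is a large
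one. The initial law is $\mu_0=(1+\tanh y)\mu\le2\mu$, with independent standard Gaussian momentum.

\begin{theorem}[Sharpness]\label{thm:funnel}
Let $n$ be sufficiently large and $\tau\ge n$. The potential \eqref{eq:funnel} satisfies
Assumption~\ref{asp} with $L=2\tau^2$, and
\[
 \kappa\asymp\tau^2,\qquad \SH\asymp\tau,\qquad \SU\gtrsim\tau\sqrt n .
\]
In particular, $\SU\asymp\SH^{3/2}$ when $\tau=n$. Moreover, there is an absolute $c_0>0$ such
that, from $\mu_0$, the law of the position stays at $W_2$ distance at least $c_0$ from $\mu$ for
$c_0\tau\sqrt n$ steps of either of the following:
\begin{enumerate}
\item[(a)] ULD with any friction $\gamma$, where time $t$ counts as $t/h_*(0,\gamma)$ steps;
\item[(b)] exact HMC with full momentum refreshment and i.i.d.\ integration times $\ell$ of any law,
independent of the state, where $k$ transitions count as $k\sqrt L\,\E\ell$ steps.
\end{enumerate}
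\end{theorem}

\subsection{HFHR Algorithm in Discrete Time}\label{sec:discrete}

Let $\mu_k$ be the law of $q_k$ in \eqref{eq:alg}. The first result shows that an implementable
algorithm realizes the gain on the funnel.

\begin{theorem}\label{thm:algfunnel}
There is an absolute constant $C$ such that the following holds for $n\ge C$ and $\tau\ge Cn$.
Run \eqref{eq:alg} on \eqref{eq:funnel} from $\mu_0$, with $s=\tau^{-2}$, $c=1-1/\tau$ and the
Nesterov tuning. Then, for all $k\ge0$,
\[
 W_2(\mu_k,\mu)\le C\big(e^{-k/(3\tau)}+\sqrt{n/\tau}+e^{-n/C}\big).
\]
\end{theorem}

\begin{remark}
Fix an accuracy $\varepsilon<c_0$ and let $\tau$ be a large multiple of $n/\varepsilon^2$. As
$n\to\infty$, noisy NAG reaches accuracy $\varepsilon$ with $O(n)$ gradient evaluations. ULD and
HMC need $\Omega(n^{3/2})$ steps even if every step is simulated without error.
\end{remark}

The second result compares two actual algorithms, and shows that high dimension is not needed.
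Fix a smooth, odd, nondecreasing function $\sigma$ equal to $1$ on $[1,\infty)$. For large $\tau$
put $a=\sqrt{2\log\tau}$, and define on $\R^2$
\begin{equation}\label{eq:plane}
 f(x,y)=f_1(x)+\frac{y^2}{2\tau^2},\qquad f_1'(x)=x-a\,\sigma(ax).
\end{equation}
Here $L\lesssim\log\tau$. Up to an additive constant, $f_1=(|x|-a)^2/2$ for $|x|\ge1/a$ and
$f_1=a^2/2+O(1)$ elsewhere. So $\mu$ is within $O(1/\tau)$ in TV of the equal mixture of the
Gaussians $\mathcal N((\pm a,0),\operatorname{diag}(1,\tau^2))$.

\begin{theorem}[Nesterov versus heavy ball]\label{thm:plane}
There is an absolute constant $C$ such that the following holds for $\tau\ge C$. Run
\eqref{eq:alg} on \eqref{eq:plane} from $q_0=(a,\tau)$ and $p_0=0$.
\begin{enumerate}
\item[(a)] With $s=1$, $c=1-1/\tau$ and the Nesterov tuning, ${\rm TV}(\mu_k,\mu)\le1/10$ for all
$k\ge C\tau\log\tau$.
\item[(b)] With $s=0$, any $c\in[0,1]$ and any $h\in(0,2)$, ${\rm TV}(\mu_k,\mu)>1/10$ for all
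$k\le\tau^{3/2}/(C\sqrt{\log\tau})$.
\end{enumerate}
\end{theorem}

The interval $0<h<2$ is the whole range in which BAOAB is linearly stable in the wells.

\section{Conclusion and Discussion}

The high-resolution term can reduce the relaxation cost of optimally tuned ULD from $S$ to order
$S^{2/3}$, and it can never do more. The full gain occurs on hierarchical and bimodal targets,
and is realized there by Nesterov's iteration with Gaussian noise. Three questions lie outside
these results. (i) Our lower bounds concern fixed tunings and the identity mass matrix. How much
of the gap can a time-dependent friction close? (ii) Does the $3/2$ law hold for convergence in
relative entropy from a cold start? (iii) We have controlled the discretization on two families
of targets. Can the bound of Thm.~\ref{thm:latent} be matched by an algorithm on its whole class?

\appendix

\section{Additional Notations}\label{app:notation}

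Unlabelled norms and inner products of functions are those of complex $L^2(\pi)$. The adjoints
of the gradients are $\nabla_q^*F=\nabla f\cdot F-\operatorname{div}_qF$ and
$\nabla_p^*F=p\cdot F-\operatorname{div}_pF$. The generator of \eqref{eq:hfhr} is
\[
 \cL_{\alpha,\gamma}=B-\alpha A-\gamma N,\qquad A=\nabla_q^*\nabla_q,\quad N=\nabla_p^*\nabla_p,
\]
where
\[
 B=p\cdot\nabla_q-\nabla f\cdot\nabla_p=\nabla_p^*\nabla_q-\nabla_q^*\nabla_p
\]
is antisymmetric. The operator $N$ multiplies a Hermite polynomial in $p$ by its degree. The
operator $\nabla_p^*\nabla_q$ raises this degree by one, and $\nabla_q^*\nabla_p$ lowers it by one.

Let $\cC$ be the space of smooth functions whose derivatives of all orders grow at most
polynomially, and $\cC_0$ its mean-zero subspace. The Poincar\'e inequality gives $\pi$ moments of
all orders, so integration by parts is valid in $\cC$. The noise in \eqref{eq:hfhr} is additive
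and the drift has bounded derivatives, so $P_t$ preserves $\cC_0$. Hence $\cC_0$ is a core for the
generator on $L_0^2(\pi)$. The same holds for the adjoint, which is the conjugate of the generator
by $p\mapsto-p$. For $u\in\cC$ and $\omega\in\R$,
\begin{equation}\label{eq:diss}
 \operatorname{Re}\ip{(i\omega-\cL_{\alpha,\gamma})u}{u}=\alpha\|\nabla_qu\|^2+\gamma\|\nabla_pu\|^2 .
\end{equation}
Define
\[
 \Psi(\alpha,\gamma)=\inf\{\|(i\omega-\cL_{\alpha,\gamma})u\|:\ \omega\in\R,\ u\in\cC_0,\ \|u\|=1\}.
\]
We use Wei's form of the Gearhart--Pr\"uss theorem \cite[Thm.~1.3]{Wei}. If $\cL$ generates a
contraction semigroup on a Hilbert space and $\|(i\omega-\cL)u\|\ge\Psi\|u\|$ for all real $\omega$
and all $u$ in its domain, then $\|e^{t\cL}\|\le e^{\pi/2-\Psi t}$. Consequently
\begin{equation}\label{eq:wei}
 \trel(\alpha,\gamma)\le3/\Psi(\alpha,\gamma).
\end{equation}

\section{Proofs for the Continuous Dynamics}

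\subsection{Proof of Theorem \ref{thm:law}}

Multiplying $q$ and $t$ by $\sqrt L$ replaces $(\alpha,\gamma)$ by
$(\alpha\sqrt L,\gamma/\sqrt L)$ and preserves $\cS$ and $\kappa$. So assume $L=1$, and hence
$\lambda\le1$. Fix $\alpha,\gamma\ge0$ with $T=\trel(\alpha,\gamma)<\infty$, and put
$S=\cS(\alpha,\gamma)=(\alpha+\frac1{1+\gamma})T$. We must show that $S\gtrsim\sqrt\kappa$ and
$\SU\lesssim\min\{\kappa,S^{3/2}\}$.

\paragraph{Step 1: lower bounds on $S$.}
Choose $u=u(q)\in\cC_0$ with $\|u\|=1$ and $\|\nabla u\|^2\le2\lambda$. Then
$Bu=p\cdot\nabla u=\nabla_p^*\nabla u$. If $\gamma\le1$, Lemma~\ref{lem:test} with $\omega=0$ and
$G=Bu$ gives
\[
 1\lesssim\sqrt{\alpha T\lambda}+T\sqrt\lambda\lesssim(S\sqrt\lambda)^{1/2}+S\sqrt\lambda ,
\]
so $S\gtrsim\sqrt\kappa$. If $\gamma>1$, the same lemma with $F_p=\nabla u$ gives
$1\lesssim T\lambda(\alpha+1/\gamma)$, so $S\gtrsim\kappa$. In both cases
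$S\gtrsim\sqrt\kappa\ge1$.

\paragraph{Step 2: slow observables of ULD.}
Let $\gamma'\in(0,1]$ and $\Psi(0,\gamma')<\varepsilon\le1/4$. Lemma~\ref{lem:mode} provides
$\omega\in\R$ and $u\in\cC_0$ with $\|u\|=1$ such that
\begin{equation}\label{eq:mode}
 (B-i\omega)u=\gamma'Nu-g,\qquad\|g\|\le2\varepsilon,\qquad
 D^2:=\|\nabla_qu\|^2+\|\nabla_pu\|^2\lesssim\varepsilon/\gamma' .
\end{equation}
If \eqref{eq:mode} forces $\varepsilon\ge\varepsilon_0$, then
$\Psi(0,\gamma')\ge\min\{\varepsilon_0,1/4\}$, and \eqref{eq:wei} gives
$\SU\lesssim1+1/\varepsilon_0$.

Take first $\gamma'=1$. The Poincar\'e inequality for $\pi$ gives
$\lambda\le D^2\lesssim\varepsilon$, so $\SU\lesssim\kappa$. By Step 1, this also settles the case
$\gamma>1$.

Suppose next that $\alpha\le\gamma\le1$. Then $\gamma>0$, since $T<\infty$. Take $\gamma'=\gamma$
and apply Lemma~\ref{lem:test} with $F_p=\gamma\nabla_pu$ and $G=-g$. We get
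$1\lesssim\sqrt{T\gamma}\,D+T\varepsilon\lesssim\sqrt{T\varepsilon}+T\varepsilon$. Thus
$\SU\lesssim1+T\lesssim S^{3/2}$.

\paragraph{Step 3: the main case, $\gamma<\alpha$ and $\gamma\le1$.}
Now $\gamma$ may be arbitrarily small, so $\gamma'Nu$ cannot be treated as a divergence in $p$.
We truncate the Hermite degree, an idea familiar from graded sector conditions \cite{SVY}. The
point is that the resulting commutator can be written as a divergence in $q$ alone. Put
\[
 \beta=\min\{\alpha,1\},\qquad M=\max\{1,T,\alpha T\}\lesssim S,\qquad
 \gamma'=\frac\beta{\sqrt M},\qquad r=\lceil1/\beta\rceil .
\]
Then $\alpha T\le\beta M$, $T/\alpha\le M/\beta$ and $1/\beta\le r\le2/\beta$. For $u$ as in
\eqref{eq:mode}, let
\[
 X=\sqrt{\beta M}\,D,\qquad\text{so that}\qquad X^2\lesssim M^{3/2}\varepsilon .
\]
Define $\chi(j)=\min\{1,(2-j/r)_+\}$ for $j\in\mathbb Z$, and $w=\chi(N)u\in\cC_0$. Since
$\ip{Nu}{u}\le D^2$, and $\nabla_q$ commutes with $N$,
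\[
 \|\nabla_qw\|\le D,\qquad\|\nabla_pw\|\le D,\qquad\|u-w\|\le D/\sqrt r\le X .
\]
The raising and lowering properties give
\[
 \chi(N-1)\nabla_p^*\nabla_q=\nabla_p^*\nabla_q\,\chi(N),\qquad
 \chi(N-1)\nabla_q^*\nabla_p=\nabla_q^*\nabla_p\,\chi(N-2).
\]
Therefore $(B-i\omega)w=\nabla_q^*F_q+G$, where
\[
 F_q=\nabla_p\big(\chi(N-2)-\chi(N)\big)u,\qquad
 G=\chi(N-1)(\gamma'Nu-g)+i\omega\big(\chi(N-1)-\chi(N)\big)u .
\]
The function $\chi$ is $1/r$-Lipschitz. Also $\chi(j-1)=0$ for $j>2r$, and $\chi(j-1)=\chi(j)$ for
$j\le r$. Hence
\[
 \|F_q\|\le2D/r,\qquad\|G\|\le\gamma'\sqrt{2r}\,D+2\varepsilon+|\omega|\,r^{-3/2}D .
\]
Pairing \eqref{eq:mode} with $u$ and taking imaginary parts bounds the frequency:
\[
 |\omega|\le|\ip{Bu}{u}|+2\varepsilon\le2\|\nabla_qu\|\|\nabla_pu\|+2\varepsilon\le D^2+2\varepsilon .
\]
The terms in Lemma~\ref{lem:test} therefore satisfy
\begin{gather*}
 \sqrt T\big(\sqrt\alpha\|\nabla_qw\|+\sqrt\gamma\|\nabla_pw\|\big)\le2X,\qquad
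 \sqrt{T/\alpha}\,\|F_q\|\le2X,\\
 T\|G\|\le2X+2M\varepsilon+X^3+2M\varepsilon X .
\end{gather*}
That lemma gives $1-X\le\|w\|\lesssim X+X^3+M\varepsilon(1+X)$. This is impossible if
$M^{3/2}\varepsilon$ is below a small absolute constant. So $\varepsilon\gtrsim M^{-3/2}$, and
$\SU\lesssim M^{3/2}\lesssim S^{3/2}$. \qed

\subsection{Proof of Theorem \ref{thm:latent}}

The proof combines the test functions of the space-time Poincar\'e method \cite{AAMN,CLW}, taken
at one frequency and on the marginal only, with a two-scale decomposition as in \cite{GOVW}.

Let $u\in\cC_0$ with $\|u\|=1$, let $\omega\in\R$, and put $g=(i\omega-\cL_{\alpha,\gamma})u$ and
$\varepsilon=\|g\|$. Decompose
\[
 u=\bar u+u'+u'',\qquad \bar u=\E_\pi[u\mid y],\qquad \bar u+u'=\E_\pi[u\mid q].
\]
Since $m\le L$, we have $\alpha\le1/\gamma$. By \eqref{eq:diss}, the Gaussian Poincar\'e
inequality and (ii),
\begin{equation}\label{eq:small}
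 \|u''\|\le\|\nabla_pu\|\le\sqrt{\varepsilon/\gamma},\qquad
 \alpha\|\nabla_qu\|\le\sqrt{\varepsilon/\gamma},\qquad
 \|u'\|\le\sqrt{\varepsilon/(\alpha\rho)} .
\end{equation}
It remains to bound $\bar u$. The operator $A_\nu=-\Delta_y+\nabla U\cdot\nabla_y$ is essentially
self-adjoint on $C_c^\infty$, and is at least $m=\gamma^2$ on $L_0^2(\nu)$. Hence
\[
 \|\bar u\|=\sup_\varphi|\ip{\bar u}{(\omega^2+A_\nu)\varphi}|,
\]
where $\varphi=\varphi(y)$ ranges over mean-zero functions in $C_c^\infty+\mathbb C$ with
$\|(\omega^2+A_\nu)\varphi\|\le1$. For such $\varphi$, the spectral theorem and Bochner's identity give
\begin{equation}\label{eq:phi}
 \gamma|\omega|\|\varphi\|\le1,\qquad\max\{\gamma,|\omega|\}\|\nabla\varphi\|\le1,\qquad
 \|\nabla^2\varphi\|^2+\ip{\nabla^2U\nabla\varphi}{\nabla\varphi}=\|A_\nu\varphi\|^2\le1 .
\end{equation}
Both terms in the last sum are nonnegative by (i). For every $\psi\in\cC$,
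\[
 \ip g\psi=i\omega\ip u\psi+\ip u{B\psi}+\alpha\ip{\nabla_qu}{\nabla_q\psi}+\gamma\ip{\nabla_pu}{\nabla_p\psi}.
\]
Take $\psi=\varphi$ and multiply by $|\omega|$. Since
$\ip u{B\varphi}=\ip{u''}{p\cdot\nabla\varphi}$, \eqref{eq:small} and \eqref{eq:phi} give
\[
 \omega^2|\ip{\bar u}\varphi|\lesssim\varepsilon/\gamma+\sqrt{\varepsilon/\gamma}.
\]
Next take $\psi=p\cdot\nabla\varphi$, for which $B\psi=(pp^\top-I):\nabla^2\varphi-A\varphi$. The
first term has norm $\sqrt2\|\nabla^2\varphi\|$. Both it and $\psi$ have mean zero given $q$, so
they pair only with $u''$. Therefore
\[
 |\ip u{A\varphi}|\lesssim\varepsilon/\gamma+\sqrt{\varepsilon/\gamma}.
\]
Finally, $A\varphi-A_\nu\varphi=(\nabla_yf-\nabla U)\cdot\nabla\varphi$ has mean zero given $y$,
because $\nabla U=\E_\mu[\nabla_yf\mid y]$. By (iii) and \eqref{eq:phi} its norm is at most
$\sqrt J$. Thus $|\ip u{A\varphi}-\ip{\bar u}{A_\nu\varphi}|\le\sqrt J\|u'\|$. Altogether,
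\[
 1\le\|\bar u\|+\|u'\|+\|u''\|\lesssim\frac\varepsilon\gamma+\sqrt{\frac\varepsilon\gamma}
   +\sqrt{\frac{(1+J)\varepsilon}{\alpha\rho}} .
\]
By \eqref{eq:wei}, $\trel\lesssim1/\gamma+(1+J)/(\alpha\rho)$. Multiplying by $1/h_*\le2\sqrt L$
completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:funnel}}

By Lemma~\ref{lem:funnel}, Thm.~\ref{thm:latent} applies with $U=y^2/2$, $m=1$, $\rho=\tau^2/2$
and $J\lesssim n$. So $\SH\lesssim\tau+n\lesssim\tau$. The test function $y$ gives $\lambda\le1$,
that is, $\kappa\ge2\tau^2$. Since $\SH\gtrsim\sqrt\kappa$, we obtain $\SH\asymp\tau$ and
$\kappa\asymp\tau^2$.

For the lower bounds, let $u=\tanh y$. It is $1$-Lipschitz, $\E_\mu u=0$, and
$\E_{\mu_0}u=\|u\|^2$ is an absolute positive constant. It suffices to show that the mean of $u$
stays above $\|u\|^2/2$. Let $H=f(q)+|p|^2/2$. By Lemma~\ref{lem:funnel}(d),
\begin{equation}\label{eq:lock}
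 u=\frac2{\delta n}H+{\rm const}+u_{\rm err},\qquad\|u_{\rm err}\|\lesssim n^{-1/2}.
\end{equation}

\paragraph{(a)} Let $v_t=P_t^*(1+u)$ be the density of ULD with respect to $\pi$. Then
$\|v_t\|\le\sqrt2$ and $2\gamma\int_0^\infty\|\nabla_pv_t\|^2dt\le1$. Since $BH=0$, Gaussian
integration by parts gives
\[
 \frac d{dt}\ip{v_t}u=\ip{\nabla_pv_t}{\nabla_qu},\qquad
 \frac d{dt}\ip{v_t}H=-\gamma\ip{\nabla_pv_t}p .
\]
Integrate both identities by Cauchy--Schwarz, and use \eqref{eq:lock} with the second:
\[
 |\ip{v_t-v_0}u|\lesssim\min\big\{\sqrt{t/\gamma},\ \sqrt{\gamma t/n}+n^{-1/2}\big\}.
\]
Write $t=kh_*(0,\gamma)=k(\gamma+\sqrt L)/L$. Use the first bound if $\gamma\ge\sqrt n$, and the
second otherwise. In both cases
\[
 |\ip{v_t-v_0}u|\lesssim\sqrt{k/(\tau\sqrt n)}+n^{-1/2},
\]
which proves (a). At $t=\trel$ we have $|\ip{v_t}u|\le\|u\|^2/e$, so also
$\SU\gtrsim\tau\sqrt n$. For $\tau=n$, Thm.~\ref{thm:law} gives the matching upper bound.

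\paragraph{(b)} The position kernel $Q$ of HMC is self-adjoint on $L^2(\mu)$. Since
$1-t^k\le k(1-t)$ on $[-1,1]$, the mean of $u$ after $k$ transitions is
\[
 \ip u{Q^ku}\ge\|u\|^2-k\ip u{(I-Q)u}=\|u\|^2-\frac k2\,\E|u(q_\ell)-u(q_0)|^2 ,
\]
where $(q_t,p_t)$ is the Hamiltonian flow started from $\pi$. For fixed $\ell$, the last
expectation is at most $\ell^2\|Bu\|^2\le\ell^2$. It is also $O(1/n)$, by \eqref{eq:lock} and
conservation of $H$. As $\min\{\ell^2,1/n\}\le\ell/\sqrt n$, the mean of $u$ decreases by
$O(k\,\E\ell/\sqrt n)$. This proves (b). \qed

\section{Proofs for the Algorithm}

In this section $\|\cdot\|_j$ is the $L^j$ norm of a random variable, and $\mathcal F_k$ is
generated by the initial state and the noises of index at most $k$. We use twice the following
fact. If $\tau$ is large, then
\begin{equation}\label{eq:R}
 R=I+\frac1\tau\begin{pmatrix}0&1\\-1&-1\end{pmatrix}+O(\tau^{-2})
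 \quad\Longrightarrow\quad\|R^j\|\lesssim e^{-j/(3\tau)}\ \text{ for all }j\ge0 .
\end{equation}
Indeed, the displayed matrix has distinct eigenvalues of real part $-1/2$, and in its eigenbasis
$R$ has norm $1-1/(2\tau)+O(\tau^{-2})$.

\subsection{Proof of Theorem \ref{thm:algfunnel}}

Call a quantity \emph{negligible} if it is $O(e^{-n/C})$ for an absolute $C$.

\paragraph{Step 1: the latent variables.}
Let $z_k=\tau x_k$, $X_k=(z_k,p_k^x,\xi_k^x)\in(\R^n)^3$ and $G_k=(\zeta_k^x,\xi_k^x)$. We have
$\nabla_xf(q_k)=\tau\tilde b_kz_k$, where $\tilde b_k=1+(b(y_k)-1)\theta'(|z_k|^2/2n)$. Hence
\[
 X_{k+1}=M(\tilde b_k)X_k+\Gamma G_{k+1}.
\]
Here $M(b)$ is a $3\times3$ matrix, affine in $b$, and $\Gamma$ is a $3\times2$ matrix. Both act
on blocks and have bounded coefficients. Since $h\tau\to1$, as $(b,\tau)\to(1,\infty)$ we have
\[
 M(b)\to M_0=\begin{pmatrix}-1&1&1/\sqrt2\\-1&1&0\\0&0&0\end{pmatrix},\qquad M_0^3=0 .
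\]
For $\delta$ small and $\tau$ large, every product of three matrices $M(b)$ with
$|b-1|\le e^\delta-1$ thus has norm at most $1/2$. It follows that
$|X_k|\lesssim2^{-k/3}|X_0|+\sum_{j=1}^k2^{-(k-j)/3}|G_j|$. With \eqref{eq:conc} below, this gives
$\|X_k\|_n\lesssim\sqrt n$, with a constant independent of $K$. For $K$ large, Markov's inequality
shows that
\[
 \Omega_k=\{|X_k|^2\le2Kn\}\quad\text{satisfies}\quad\mathbb P(\Omega_k^c)\le e^{-n}.
\]
On $\Omega_k$ we have $\tilde b_k=b(y_k)$.

\paragraph{Step 2: the variable $y$.}
Write $\partial_yf(q_k)=y_k+F_k$. By Lemma~\ref{lem:funnel}(c), $|F_k|\lesssim n$. Let
$(\bar y_k,\bar p_k)$ follow \eqref{eq:alg} for the potential $y^2/2$, with the same noises, started
in the invariant law of Lemma~\ref{lem:gauss}. Then $\bar y_k\sim\mathcal N(0,1)$. The difference
$D_k=(y_k-\bar y_k,\,p_k^y-\bar p_k)$ satisfies $\|D_0\|_4\lesssim1$ and
\begin{equation}\label{eq:D}
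 D_k=R^kD_0-\frac1\tau\sum_{j<k}R^{k-1-j}v\,F_j ,
\end{equation}
with $R$ as in \eqref{eq:R} and a deterministic vector $|v|\lesssim1$. In particular
$\|D_k\|_4\lesssim n$, so $D_*=\sup_k\|D_k\|_2$ is finite. From \eqref{eq:alg} and $n\le\tau$,
\begin{equation}\label{eq:dy}
 \|y_{k+1}-y_k\|_2\lesssim(1+D_*)/\tau,\qquad\|y_{k+1}-y_k\|_4\lesssim1 .
\end{equation}

\paragraph{Step 3: the force $F_k$ averages out.}
Let $\Phi(b)=\sum_{j\ge0}(M(b)^\top)^je_1e_1^\top M(b)^j$. It is bounded and Lipschitz in $b$, and
$\Phi-M^\top\Phi M=e_1e_1^\top$. The number $\operatorname{tr}(\Gamma^\top\Phi(b)\Gamma)$ is the
stationary variance of a coordinate of $z$ when $b$ is frozen. By Lemma~\ref{lem:gauss} it equals
$1/b$. Define $\psi(y,X)=\frac12b'(y)\,X\cdot\Phi(b(y))X$. On $\Omega_k$,
\[
 \psi(y_k,X_k)-\E[\psi(y_k,X_{k+1})\mid\mathcal F_k]=\tfrac12b'(y_k)\big(|z_k|^2-n/b(y_k)\big).
\]
By Lemma~\ref{lem:funnel}(c), the left side differs negligibly from $F_k$ on $\Omega_k$. Off
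$\Omega_k$ the difference is $O(n+|X_k|^2)$, so it is negligible in $L^2$. Hence
\[
 F_k=(\psi_k-\psi_{k+1})+m_{k+1}+r_k ,
\]
where $\psi_k=\psi(y_k,X_k)$, $m_{k+1}=\psi(y_k,X_{k+1})-\E[\psi(y_k,X_{k+1})\mid\mathcal F_k]$,
and $r_k$ equals $\psi(y_{k+1},X_{k+1})-\psi(y_k,X_{k+1})$ up to a term negligible in $L^2$. We have
\[
 \|\psi_k\|_2\lesssim n,\qquad\|m_{k+1}\|_2\lesssim\sqrt n,\qquad
 \|r_k\|_2\lesssim\frac n\tau(1+D_*)+e^{-n/C}.
\]
The second bound is the Gaussian Poincar\'e inequality in $G_{k+1}$. For the third, use
$|\psi(y',X)-\psi(y,X)|\lesssim|y'-y||X|^2$. On $\Omega_{k+1}$ apply the first bound of
\eqref{eq:dy}, and on its complement apply H\"older's inequality and the second.

Now insert the decomposition into \eqref{eq:D}. Summation by parts, with $\|I-R\|\lesssim1/\tau$
and $\sum_j\|R^j\|\lesssim\tau$, bounds the contribution of the $\psi_j$ by $O(n/\tau)$. The $m_j$
are orthogonal, so they contribute $O(\sqrt{n/\tau})$. Therefore
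\[
 \|D_k\|_2\lesssim e^{-k/(3\tau)}+\sqrt{n/\tau}+\frac n\tau D_*+e^{-n/C}.
\]
If $n/\tau$ is small enough, taking the supremum gives $D_*\lesssim1$. So $\|y_k-\bar y_k\|_2$
obeys the claimed bound. Finally, draw $\bar x_k$ from the conditional law of $\mu$ given
$\bar y_k$. Then $(\bar y_k,\bar x_k)\sim\mu$ and
$\|x_k-\bar x_k\|_2\lesssim\sqrt n/\tau\le\sqrt{n/\tau}$. \qed

\subsection{Proof of Theorem \ref{thm:plane}}

The coordinates $x$ and $y$ evolve independently.

\paragraph{(a)} In the variables $(y/\tau,p^y)$, the iteration matrix has the form \eqref{eq:R}.
Couple with the stationary chain of Lemma~\ref{lem:gauss}. The Gaussian variable $y_k/\tau$ is then
within $O(e^{-k/(3\tau)})$ of $\mathcal N(0,1)$ in $W_2$, and therefore also in TV.

For the $x$ coordinate, put $\sigma_k=\sigma(ax_k)$. Since $s=1$, \eqref{eq:nag} reads
\[
 x_{k+1}=a\big((1+c)\sigma_k-c\,\sigma_{k-1}\big)+\epsilon_{k+1}.
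\]
Here $\epsilon_k$ is standard Gaussian. It equals $(\xi_k-\xi_{k-2})/\sqrt2$ plus a combination of
$\xi_{k-1},\xi_{k-2},\zeta_{k-1},\zeta_k$ with coefficients $O(\tau^{-1/2})$. Two facts follow.
\begin{enumerate}
\item[(F1)] Given $\mathcal F_{j-1}$, the density of $x_j$ is at most $1$. So $|\sigma_j|=1$ with
conditional probability at least $1-2/a$.
\item[(F2)] If $|\sigma_j|=1$ and $|\epsilon_{j+1}|\le a-1/a$, then $\sigma_{j+1}=\sigma_j$.
\end{enumerate}
Run a second copy from $x_0=-a$ with the same noises. Its law is the mirror image of the law of the
first. Fix $j\ge5$ and condition on $\mathcal F_{j-5}$. With probability at least $1/2$, the noises
of indices $j-4$ and $j-3$ are at most $a/10$ in absolute value, and $|\sigma_{j-3}|=1$ in both
copies. Independently, with probability $\gtrsim(a^{-1}e^{-a^2/4})^2=1/(a^2\tau)$,
\[
 \xi_{j-2}/\sqrt2,\ -\xi_j/\sqrt2\ \in\ [a/2+1/a,\ a/2+2/a],
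\]
and the other noises of indices $j-2,\dots,j+1$ lie in $[-1,1]$. When both events occur,
$|\epsilon_{j-2}|,|\epsilon_{j-1}|,|\epsilon_{j+1}|\le a-1/a$ and $\epsilon_j\le-a-1/a$. By (F2),
each copy has $\sigma_{j-1}=\sigma_{j-2}=\pm1$. Hence $x_j\le a+\epsilon_j\le-1/a$, and
$\sigma_j=\sigma_{j+1}=-1$ in both copies. They coincide from time $j+2$ on. Using disjoint blocks
of six indices, we conclude that
\[
 |\mathbb P(x_k>0)-1/2|\lesssim\exp\big(-k/(C'a^2\tau)\big)
\]
for an absolute $C'$. By (F1) and (F2), $x_k=a\operatorname{sign}(x_{k-3})+\epsilon_k$ with
probability $1-O(1/a)$, and $\epsilon_k$ is independent of $x_{k-3}$. So the law of $x_k$ is within
$O(1/a+e^{-k/(C'a^2\tau)})$ in TV of the equal mixture of $\mathcal N(\pm a,1)$. This proves (a).

\paragraph{(b)} If $c=1$, there is no noise and $x_k=a$ for all $k$. So let $c<1$. We show that
${\rm TV}(\mu_k,\mu)\le1/10$ implies both
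\begin{equation}\label{eq:two}
 k(1-c)\gtrsim\tau/a^2\qquad\text{and}\qquad k/(1-c)\ge\tau^2/16 .
\end{equation}
Their product gives $k\gtrsim\tau^{3/2}/a$, as required.

Until it leaves $[1/a,\infty)$, $x_j$ agrees with the chain for the potential $(x-a)^2/2$. Let
$Y_j$ be that chain in the coordinates of Lemma~\ref{lem:gauss}, centered at $a$. Since $Y_0=0$, each
$Y_j$ is a centered planar Gaussian with covariance at most $I$. Thus
$\mathbb P(|Y_j|\ge t)\le e^{-t^2/2}$. Divide time into blocks of $\ell+1$ consecutive indices, where
$\ell=\lfloor1/(a^2(1-c))\rfloor$. Suppose $|Y_j|\ge a-1/a$ somewhere in a block, and condition on
the first such time. The last value in the block is then symmetrically distributed about a vector of
length at least $c^\ell(a-1/a)\ge a-2/a$. So it has length at least $a-2/a$ with probability at least
$1/2$. Summing over blocks,
\[
 \mathbb P(x_k\le0)\le\mathbb P\Big(\max_{j\le k}|Y_j|\ge a-1/a\Big)
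 \le\frac{2e^2}\tau\big(1+ka^2(1-c)\big).
\]
Since $\mu(x\le0)=1/2$, the first part of \eqref{eq:two} follows.

For the $y$ coordinate, the vector of Lemma~\ref{lem:gauss} has initial length at most $2$, and the
length of its mean does not increase. Hence $|\E y_j|\le2\tau$. From \eqref{eq:alg},
\[
 |\E\tilde p_j^y|\le\frac{2h}{\tau(1-c)},\qquad
 |\E y_{j+1}-\E y_j|\le h|\E\tilde p_j^y|\le\frac8{\tau(1-c)} .
\]
If $k\le\tau^2(1-c)/16$, then $y_k$ is Gaussian with mean at least $\tau/2$. So
$\mathbb P(y_k\ge\tau/2)\ge1/2$, whereas $\mu(y\ge\tau/2)<0.31$. This proves the second part of
\eqref{eq:two}. \qed

\section{Technical/Auxiliary Lemmas and Their Proofs}

\subsection{Almost conserved observables force slow relaxation}

The next lemma is a dual-norm version of the test function bounds of \cite{ELrelax}.

\begin{lemma}\label{lem:test}
Let $T=\trel(\alpha,\gamma)<\infty$, $u\in\cC_0$ and $\omega\in\R$. Suppose that
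$(B-i\omega)u=\nabla_q^*F_q+\nabla_p^*F_p+G$, where $G$ and the components of $F_q,F_p$ lie in
$\cC$. Then, with the convention $0/0=0$,
\[
 \|u\|\le\sqrt{2T}\Big(\sqrt\alpha\|\nabla_qu\|+\sqrt\gamma\|\nabla_pu\|
   +\frac{\|F_q\|}{\sqrt\alpha}+\frac{\|F_p\|}{\sqrt\gamma}\Big)+2T\|G\| .
\]
\end{lemma}

\begin{proof}
Assume $\|u\|=1$ and write $\cL=\cL_{\alpha,\gamma}$. On $L_0^2(\pi)$,
$\|(i\omega-\cL)^{-1}\|\le\int_0^\infty\|P_t\|\,dt\le T/(1-e^{-1})<2T$. Since $\cC_0$ is a core for
the adjoint, there are $\phi_j\in\cC_0$ with $(i\omega-\cL)^*\phi_j\to u$. For large $j$ we have
$\|\phi_j\|\le2T$ and, by \eqref{eq:diss}, $\alpha\|\nabla_q\phi_j\|^2+\gamma\|\nabla_p\phi_j\|^2\le2T$.
Moreover,
\[
 1=\lim_j\ip{(i\omega-\cL)u}{\phi_j}
  =\lim_j\big(\ip{\alpha\nabla_qu-F_q}{\nabla_q\phi_j}+\ip{\gamma\nabla_pu-F_p}{\nabla_p\phi_j}-\ip G{\phi_j}\big).
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

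\subsection{Slow observables of ULD can be taken regular in position}

\begin{lemma}\label{lem:mode}
Let $L=1$, $0<\gamma\le1$ and $\Psi(0,\gamma)<\varepsilon\le1/4$. There are $\omega\in\R$ and
$u\in\cC_0$ with
\[
 \|u\|=1,\qquad\|(i\omega-\cL_{0,\gamma})u\|\le2\varepsilon,\qquad
 \|\nabla_qu\|^2+\|\nabla_pu\|^2\le1600\,\varepsilon/\gamma .
\]
\end{lemma}

\begin{proof}
Write $\cL=\cL_{0,\gamma}$. Choose $\omega$ and $v\in\cC_0$ with $\|v\|=1$ and
$\|(i\omega-\cL)v\|\le\varepsilon$, and let $v_t=P_tv$. Then $\|(i\omega-\cL)v_t\|\le\varepsilon$ and
$\|v_t-e^{i\omega t}v\|\le\varepsilon t$. In particular $\|v_t\|\ge1/2$ for $t\le1/(2\varepsilon)$.

To control the gradient we use a functional of H\'erau--Villani type \cite{Herau,Villani}. Let
$a=\nabla_pv_t$ and $b=\nabla_qv_t$. They satisfy $\partial_ta=\cL a+b-\gamma a$ and
$\partial_tb=\cL b-\nabla^2f\,a$. Taking real parts of all inner products,
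\begin{align*}
 \tfrac d{dt}\|a\|^2&=-2\gamma\|\nabla_pa\|^2+2\ip ab-2\gamma\|a\|^2,\\
 \tfrac d{dt}\|b\|^2&=-2\gamma\|\nabla_pb\|^2-2\ip b{\nabla^2f\,a},\\
 \tfrac d{dt}\ip ab&=-2\gamma\ip{\nabla_pa}{\nabla_pb}+\|b\|^2-\gamma\ip ab-\ip a{\nabla^2f\,a}.
\end{align*}
Let $\bar t=\min\{t,1\}$ and $\mathcal E=\frac{100}\gamma\|v_t\|^2+\bar t\,\|3a-\bar t\,b\|^2$. The
terms of $\mathcal E'$ with second derivatives add up to
$-2\gamma\bar t\,\|\nabla_p(3a-\bar t\,b)\|^2\le0$. Since $\gamma\le1$ and $\|\nabla^2f\|\le1$, the
others give
\[
 \mathcal E'\le-185\|a\|^2+38\,\bar t\,\|a\|\|b\|-3\bar t^{\,2}\|b\|^2\le-\|a\|^2-\bar t^{\,2}\|b\|^2 .
\]
Hence $\int_1^\infty(\|a\|^2+\|b\|^2)\,dt\le100/\gamma$. The interval $[1,1/(2\varepsilon)]$ has
length at least $1/(4\varepsilon)$, so it contains a time $t$ with
$\|a\|^2+\|b\|^2\le400\varepsilon/\gamma$. Take $u=v_t/\|v_t\|$.
\end{proof}

\subsection{Properties of the funnel}

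\begin{lemma}\label{lem:funnel}
Let $f$ be given by \eqref{eq:funnel}, with $n$ large and $\tau\ge n$, and put $z=\tau x$. Under
$\mu$, $y\sim\mathcal N(0,1)$. Moreover:
\begin{enumerate}
\item[(a)] $\frac12I\preceq\nabla_z^2V\preceq\frac32I$, so the law of $x$ given $y$ has spectral gap
at least $\tau^2/2$.
\item[(b)] $\Var_\mu(\partial_yf\mid y)\lesssim n$, and Assumption~\ref{asp} holds with $L=2\tau^2$.
\item[(c)] $|\partial_yf-y|\lesssim n$ everywhere. If $|z|^2\le2Kn$, then
$\partial_yf-y=\frac12b'(y)\big(|z|^2-n/b(y)\big)+O(e^{-n/C})$.
\item[(d)] $H=f+|p|^2/2$ satisfies $\Var_\pi\big(H-\frac{\delta n}2\tanh y\big)\lesssim n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The marginal is standard Gaussian by the definition of $Z$. Let $\Theta(z)=n\theta(|z|^2/2n)$. Then
$0\le\Theta\le2Kn$, $|\nabla\Theta|^2\le4Kn$ and $\|\nabla^2\Theta\|\le9$. Part (a) follows when
$e^\delta-1\le1/18$, by the Bakry--\'Emery criterion.

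By (a), $\Var(\Theta\mid y)\lesssim n$. Differentiating $Z$ gives
\[
 \partial_yf=y+b'\big(\Theta-\E[\Theta\mid y]\big),\qquad
 \partial_y^2f=1+b''\big(\Theta-\E[\Theta\mid y]\big)+b'^2\Var(\Theta\mid y).
\]
This proves the first claims of (b) and (c), and shows that $|\partial_y^2f|\lesssim n$. Also
$|\partial_y\nabla_xf|\lesssim\tau\sqrt n$ and $\|\nabla_x^2f\|\le\frac32\tau^2$. So
$\|\nabla^2f\|\le2\tau^2$ for large $n$. The potential is a positive definite quadratic plus a
function that is bounded with all its derivatives, which gives the rest of Assumption~\ref{asp}.

The law of $z$ given $y$, and also $\mathcal N(0,I/b(y))$, are symmetric and have
$\frac12$-strongly convex potentials. Gaussian concentration gives, under either law,
\begin{equation}\label{eq:conc}
 (\E|z|^n)^{1/n}\lesssim\sqrt n,
\end{equation}
with a constant independent of $K$. For $K$ large, both laws therefore give mass at most $e^{-n}$ to
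$\{|z|^2>2Kn\}$. On the complementary ball, $V=b|z|^2/2$ and $\Theta=|z|^2/2$. Hence, uniformly in
$y$ and up to errors $O(e^{-n/C})$,
\[
 \E[\Theta\mid y]=\frac n{2b(y)},\qquad\E[V\mid y]=\frac n2,\qquad
 \log Z(y)=\frac n2\log(2\pi)+\frac{\delta n}2\tanh y .
\]
The first identity completes (c). The other two give (d), because $\Var(V\mid y)\lesssim n$ by (a),
$\Var|p|^2\lesssim n$, and $\Var y^2=2$.
\end{proof}

\subsection{Exactness on Gaussian targets}

\begin{lemma}\label{lem:gauss}
Let $f(q)=\Lambda q^2/2$ on $\R$ and $\eta=\sqrt{s/2}$, and suppose that
$\varsigma^2:=1/\Lambda-h^2/4-\eta^2>0$. Write $q=q^\circ+hp/2+\eta\xi$. The law under which
$q^\circ/\varsigma$, $p$ and $\xi$ are independent standard Gaussians is invariant for the chain
$(q_k,p_k,\xi_k)$ of \eqref{eq:alg}. Under it, $q\sim\mathcal N(0,1/\Lambda)$.

If $s=0$, then from any initial state $Y_k=(q_k^\circ/\varsigma,\,p_k)$ satisfies
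$|q_k|\le\Lambda^{-1/2}|Y_k|$ and
\[
 Y_{k+1}=\operatorname{diag}(1,c)\,O\,Y_k+\big(0,\sqrt{1-c^2}\,\zeta_{k+1}\big),
\]
where $O$ is a fixed orthogonal matrix.
\end{lemma}

\begin{proof}
Under the stated law, $\Var q=1/\Lambda$, $\Cov(q,p)=h/2$ and $\Cov(q,\xi)=\eta$. Put
$\tilde p=p-h\Lambda q$ and $\tilde\xi=\xi-2\eta\Lambda q$. Expanding the covariances shows that
$\tilde p$ and $\tilde\xi$ are independent standard Gaussians, with $\Cov(q,\tilde p)=-h/2$ and
$\Cov(q,\tilde\xi)=-\eta$. So $\tilde q=q+h\tilde p/2+\eta\tilde\xi$ is independent of
$(\tilde p,\tilde\xi)$ and has variance $\varsigma^2$. The position update in \eqref{eq:alg} reads
$q_{k+1}=\tilde q_k+hp_{k+1}/2+\eta\xi_{k+1}$, so $q_{k+1}^\circ=\tilde q_k$. This proves invariance.

For $s=0$, the linear map $(q^\circ/\varsigma,p)\mapsto(\tilde q/\varsigma,\tilde p)$ preserves the
standard Gaussian law, and is therefore orthogonal. The bound on $|q_k|$ is the Cauchy--Schwarz
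inequality.
\end{proof}

\end{document}
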